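\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\SCC}{\ensuremath{\mathcal{ALCOSCC}}}
\newcommand{\ISCC}{\ensuremath{\mathcal{ALCOISCC}}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\Lin}{\mathfrak{Lin}}
\newcommand{\Pol}{\mathfrak{Pol}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ex}[1]{\mathsf{#1}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\ars}{\mathsf{ars}}
\newcommand{\nx}{\mathtt{next}\,}
\newcommand{\Pre}{\mathsf{Pre}}

\begin{document}
\title{Arithmetic Meets General TBoxes:\\
Description Logics over Noetherian Concrete Domains}
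\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Description Logics over Noetherian Concrete Domains}
\institute{}
\maketitle

\begin{abstract}
Description Logics (DLs) use \emph{concrete domains} to relate the data
values of different individuals. With general TBoxes, incrementation alone
makes reasoning undecidable, and the established decidable domains, such as
the $\omega$-admissible ones, compare values but do not compute with them.
We show that arithmetic equations can be admitted if they occur only
\emph{positively} in the TBox. More generally, consistency with positive
TBoxes is decidable over every \emph{Noetherian} concrete domain with a
decidable first-order theory, even in the DL $\SCC(\D)$, which has nominals
and Presburger constraints on role successors. This covers linear equations
over $\Q$ or $\R$ and polynomial equations over $\C\cup\{\infty\}$, each
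combined with any \ExpTime-$\omega$-admissible domain on separate features.
Assertions and queries are not restricted in polarity. In these cases,
consistency is \Ack-complete, and it becomes undecidable if one adds any
semilinear (respectively, constructible) predicate that is not already
positively definable. We also obtain a semilinear domain, closed under
negation, for which unrestricted reasoning is \Ack-complete. Finally, we show
that $\SCC(\D)$ with inverse roles is undecidable over the rational order,
Allen's interval algebra and RCC8.
\end{abstract}

\section{Introduction}

Description logics (DLs) formalize the terminology of an application by means
of concepts and roles. Knowledge is stated in a TBox, a finite set of concept
inclusions (CIs). \emph{Concrete domains}~\cite{BH91} add data to this
picture: \emph{features} assign values to individuals, and predicates
constrain the values of an individual and of its role successors. Much of what
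one wants to say about such values is arithmetical. For example, the CI
\[
\ex{Company}\sqsubseteq\forall\ex{subsidiary}.\ex{Company}\sqcap
\forall\,\ex{base},\ex{subsidiary}\ \ex{base}.[9x=10y]
\]
says that the base salary drops by ten percent at each level of a corporate
hierarchy, however deep.

It has long been known that arithmetic and CIs together cause
undecidability~\cite{Lutz04}. For the basic DL \ALC, the successor relation on
$\N$, $\mathbb Z$ or $\Q$ is enough~\cite{BR22}. Decidability has been
regained in two ways. One is to forbid comparisons along roles, as
in~\cite{ABBKK23}. The other is to give up arithmetic, by using
$\omega$-admissible domains such as $(\Q,<,=,>)$~\cite{LM07,BR22,BDK24} or
order constraints on the integers~\cite{CT16,LOS20,DQ23}. On the second route,
Baader, Borgwardt, De Bortoli and Koopmann~\cite{BBDK25} proved
\ExpTime-completeness for $\SCC(\D)$, which combines an $\omega$-admissible
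domain with nominals and the cardinality constraints of~\cite{Baader17}. They
also showed that equations between feature values and cardinalities destroy
decidability, because they define the successor relation. Demri and
Gu~\cite{DG26} recently gave an automata-based treatment that relaxes some of
the requirements on $\D$. To our knowledge, no decidable DL with general
TBoxes supports addition along roles.

In this paper, we show that the obstacle is the \emph{polarity} with which
equations are used. A TBox is \emph{positive} if it may demand that equations
hold, but never that they fail. Concepts, roles, nominals, cardinalities and
$\omega$-admissible predicates remain unrestricted. Our results are as
follows.
\begin{itemize}
\item Consistency with positive TBoxes is decidable over every concrete domain
  that has a decidable first-order theory and satisfies a descending chain
  condition (Theorem~\ref{thm:main}). This condition replaces amalgamation,
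  compactness and finiteness of the signature.
\item The condition holds for linear equations over $\Q$ and $\R$ and for
  polynomial equations over $\C\cup\{\infty\}$, also alongside an
  \ExpTime-$\omega$-admissible domain. The resulting logics contain that
  of~\cite{BBDK25}, and they are \Ack-complete (Theorem~\ref{thm:ack}).
  Assertions and subsumption queries may use negation freely and, over $\R$,
  arbitrary polynomial inequalities.
\item These domains are maximal among the semilinear and the constructible
  ones, respectively (Theorem~\ref{thm:max}).
\item The method also applies without any polarity restriction. We exhibit a
  semilinear domain, closed under negation, for which $\ALC(\D)$ is decidable
  but not primitive recursive (Theorem~\ref{thm:neg}).
\item It was asked in~\cite{BBDK25} whether $\SCC(\D)$ stays decidable with
  inverse roles. The answer is negative for all three standard
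  $\omega$-admissible domains (Theorem~\ref{thm:inv}).
\end{itemize}

Our algorithm is a type elimination in the style of~\cite{BDK24,BBDK25}, but
it eliminates \emph{sets of values} from types. Chain conditions on affine and
algebraic sets are a familiar termination argument in program
analysis~\cite{Karr76,MS04,GL10}. The closest precedents are the backward
analysis of polynomial programs by M\"uller-Olm and Seidl~\cite{MS04} and the
work on polynomial automata by Benedikt et al.~\cite{BDSW17}, from which we
take the idea of using reset counters for the lower bound. Those works check
that an identity holds on all runs. In a DL, the model also chooses disjuncts,
successors and values, so the sets involved must be closed under projection.
This is what determines which kinds of arithmetic are admissible.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Concrete domains.}
A \emph{concrete domain} $\D$ is a relational structure over a computable
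signature, with finitely many non-empty sorts. We write $\D_1\oplus\D_2$ for
two domains placed side by side, with no predicates between them. A
\emph{positive formula} is built from atoms $P(x_1,\dots,x_k)$, equalities,
\emph{true} and \emph{false} using $\land$, $\lor$ and $\exists$. A
\emph{positive set} is a relation defined by such a formula.

\begin{definition}
A concrete domain is \emph{Noetherian} if there is no infinite chain
$X_0\supsetneq X_1\supsetneq\dotsb$ of positive sets of the same arity and
sorts.
\end{definition}

A predicate $P$ is \emph{two-sided} if the domain comes with a positive
formula $\overline P$ that defines its complement.

We use \emph{\ExpTime-$\omega$-admissible} domains as defined
in~\cite{BBDK25}. Such a domain $\E$ has a finite signature. Its $k$-ary
predicates, if there are any, partition the $k$-tuples (JEPD), and equality is
definable from them without quantifiers (JD). A system of constraints is
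\emph{complete} if it fixes the predicate of every tuple of its variables. Two
satisfiable finite complete systems that agree on their common variables are
jointly satisfiable (AP). A countable system is satisfiable if all its finite
subsystems are (compactness), and satisfiability of finite systems is in
\ExpTime. By JEPD, all predicates of $\E$ are two-sided.

\paragraph{Arithmetic domains.}
For $K\in\{\Q,\R\}$, the domain $\Lin_K$ has universe $K$ and one predicate
for each equation $a_1x_1+\dots+a_kx_k=b$ with integer coefficients. Its
expansion $\Lin_\Q^*$ also has all linear inequalities, and $\Lin_\R^*$ has
all polynomial equations and inequalities with integer coefficients.

The domain $\Pol=\Pol^*$ has the projective line $\C\cup\{\infty\}$ as its
universe. It has one predicate for each polynomial equation with integer
coefficients, homogenized separately in each variable. Exponents are written
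in unary. On finite values, the predicates have their usual meaning. For
instance, $x+y=z$ and $xy=z$ are the usual operations on $\C\cup\{\infty\}$,
where the indeterminate forms $\infty+\infty$ and $0\cdot\infty$ may take any
value. The first-order theories of $\Lin_\Q^*$, $\Lin_\R^*$ and $\Pol^*$ are
decidable in elementary time. We treat no predicate of these domains as
two-sided.

\paragraph{Ackermannian complexity.}
\Ack{} is the class $\mathbf F_\omega$ of~\cite{Schmitz16}. It is closed under
complement and under primitive recursive reductions. We need two facts.
\begin{description}
\item[F1] \cite{FFSS11,Schmitz16} Fix a monotone primitive recursive function
  $g$ with $g(x)\ge x$. Let $v_0,v_1,\dots\in\N^d$ be such that all entries of
  $v_n$ are at most $g^n(n_0)$ and $v_i\not\le v_j$ componentwise for $i<j$.
  Then the length of the sequence is bounded by an Ackermannian function of
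  $n_0+d$. For fixed $d$, the bound is primitive recursive in $n_0$.
\item[F2] \cite{Schnoebelen10} A \emph{reset machine} is a nondeterministic
  finite automaton with counters over $\N$, all initially $0$. Each transition
  increments a counter, resets it to $0$, or decrements it if it is positive.
  Deciding whether a given state is reachable is \Ack-hard.
\end{description}

\section{Syntax and Semantics of Positive Ontologies}\label{sec:syntax}

We recall $\SCC(\D)$ from~\cite{BBDK25}. An interpretation $\I$ maps concept,
role and individual names to sets, binary relations and elements. It maps each
feature to a partial function into the sort of that feature. The set
$\ars^\I(d)$ of all role successors of an individual $d$ must be finite.
Concepts are built with $\neg$ and $\sqcap$ from concept names, nominals
$\{a\}$, and the following two kinds of restrictions.
\begin{itemize}
\item A \emph{CD-restriction} $\exists p_1,\dots,p_k.P$ or
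  $\forall p_1,\dots,p_k.P$ has paths $p_i$ of the form $f$ or $r\,f$. These
  denote the $f$-value of $d$ and the $f$-values of the $r$-successors of $d$,
  as far as they are defined. The restriction holds at $d$ if some,
  respectively every, tuple of such values is in $P$. We take both forms as
  primitive.
\item A \emph{successor restriction} $\suc(\mathfrak c)$ evaluates a
  constraint $\mathfrak c$ over the universe $\ars^\I(d)$. Set terms are
  Boolean combinations of concepts, role names and \emph{feature roles}
  $P(\alpha_1,\dots,\alpha_k)$. Each $\alpha_i$ is a feature $f$ of $d$ or a
  feature $\nx f$ of the successor, and the feature role contains the
  successors for which these values are defined and satisfy $P$. The
  constraint is $s\subseteq t$ or $s=t$ for set terms $s,t$, or it is
  $\ell<\ell'$, $\ell=\ell'$ or ``$n$ divides $\ell$''. Here $\ell,\ell'$ have
  the form $n_0+n_1|s_1|+\dots+n_k|s_k|$ with $n_i\in\N$.
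\end{itemize}
We write $\exists r.C$ for $\suc(0<|r\cap C|)$ and $\forall r.C$ for
$\suc(r\subseteq C)$. The fragment $\ALC(\D)$ has no other successor
restrictions and no nominals.

Every occurrence of an expression in a TBox has a \emph{polarity}. The
right-hand side of a CI is positive and the left-hand side negative. The
polarity is reversed by negation, by set complement, and on the left of
$\subseteq$ and $<$. Inside equalities and divisibility constraints,
occurrences have both polarities. All other constructors preserve polarity.
Since all coefficients are non-negative, a CI stays true if positive
occurrences are interpreted by larger sets and negative ones by smaller sets.

\begin{definition}
A TBox is \emph{positive} if every CD-restriction and every feature role that
occurs negatively in it has a two-sided predicate.
\end{definition}

Every TBox over an \ExpTime-$\omega$-admissible domain is thus positive.

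\begin{example}
The CI from the introduction is positive. So are the following two, where
$\gamma$ is the feature role $[\nx\ex{salary}=\ex{base}+\nx\ex{bonus}]$:
\begin{align*}
\ex{Company}&\sqsubseteq\suc(|\ex{staff}\cap\gamma^c|<|\ex{staff}\cap\gamma|),\\
\neg\forall\,\ex{assets},\ex{debt},\ex{equity}.[x=y+z]
 &\sqsubseteq\exists\ex{auditedBy}.\ex{Authority}.
\end{align*}
The first says that most of the staff earn the base salary plus their bonus.
The second shows that the \emph{failure} of an equation may have consequences.
What a positive TBox cannot do is draw a conclusion from the fact that an
equation holds.
\end{example}

Let $\D^*$ be an expansion of $\D$ by further predicates. An \emph{ontology
over $(\D,\D^*)$} consists of a positive $\SCC(\D)$ TBox $\mathcal T$ and a
finite ABox $\mathcal A$. The ABox contains assertions $C(a)$, where $C$ is an
\emph{arbitrary} $\SCC(\D^*)$ concept, and \emph{constraint assertions}
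$\psi(f_1(a_1),\dots,f_k(a_k))$, where $\psi$ is a quantifier-free formula over
$\D^*$. The latter require the values to be defined and to satisfy $\psi$. An
ontology is \emph{consistent} if it has a model. A role assertion $r(a,b)$ can
be written as $(\exists r.\{b\})(a)$. Subsumption $C\sqsubseteq C'$ between
arbitrary concepts reduces to inconsistency by adding $(C\sqcap\neg C')(a)$
for a fresh name $a$. We assume that at least one individual name occurs.

\section{Deciding Consistency}\label{sec:deciding}

Let $\D$ be Noetherian, let $\D^*$ have a decidable first-order theory, and
let $(\mathcal T,\mathcal A)$ be an ontology over $(\D,\D^*)$. We first
separate the concrete domain from the rest of the ontology. In the resulting
normal form, features are total, and a fresh concept name $\ex{Def}_f$ records
where $f$ is meant to be defined.

\begin{definition}
A \emph{link} is an axiom $B\sqsubseteq Q\,y_1\dots y_k.\varphi$. Here $B$ is
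$\top$, a concept name or a negated concept name, $Q\in\{\exists,\forall\}$
and $k\ge0$. The formula $\varphi$ is built with $\land$ and $\lor$ from
possibly negated atoms $A(y_i)$ and $r(y_0,y_i)$ and from formulas over $\D^*$
applied to terms $f(y_i)$. The link holds at $d$ if $d\notin B^\I$, or if
$Q\,y_1\dots y_k.\varphi$ is true when $y_0$ denotes $d$ and the other
variables range over $\ars^\I(d)$. It is \emph{positive} if all its formulas
over $\D^*$ are positive formulas over $\D$.
\end{definition}

We replace every occurrence of a CD-restriction by a fresh concept name $A$,
and every occurrence of a feature role by a fresh role name $s$. For a
CD-restriction, we use the variable $y_0$ for each path $f$ and a new variable
$y_i$ for each path $r\,f$. Let $\beta$ be the conjunction of the
corresponding atoms $r(y_0,y_i)$ and $\ex{Def}_f(y_i)$. For a feature role, we
use $y_0$ for $f$ and $y_1$ for $\nx f$, and $\beta$ is the conjunction of the
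corresponding atoms $\ex{Def}_f(y_i)$. Omitting the arguments of $P$, the
associated links are:
\[
\begin{array}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
 & \text{positive occurrence} & \text{negative occurrence}\\\hline
\exists\bar p.P & A\sqsubseteq\exists\bar y.\,\beta\land P
 & \neg A\sqsubseteq\forall\bar y.\,\neg\beta\lor\overline P\\
\forall\bar p.P & A\sqsubseteq\forall\bar y.\,\neg\beta\lor P
 & \neg A\sqsubseteq\exists\bar y.\,\beta\land\overline P\\
P(\bar\alpha) & \top\sqsubseteq\forall y_1.\,\neg s(y_0,y_1)\lor(\beta\land P)
 & \top\sqsubseteq\forall y_1.\,s(y_0,y_1)\lor\neg\beta\lor\overline P
\end{array}
\]
An occurrence in $\mathcal T$ contributes the links for its polarities. These
\emph{global links} form a set $G$, and they are positive because $\mathcal T$
is. An occurrence in $\mathcal A$ contributes both links, with
$\overline P:=\neg P$ if $P$ is not two-sided. These \emph{local links} form a
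set $L$. We also assert $\ex{Def}_f(a)$ for every term $f(a)$ in a constraint
assertion. Let $(\mathcal T',\mathcal A')$ be the resulting ontology, and let
$\kappa$ be the maximal nesting depth of successor restrictions in
$\mathcal A$.

\begin{lemma}\label{lem:nf}
\begin{enumerate}
\item If $(\mathcal T,\mathcal A)$ is consistent, then
  $(\mathcal T',\mathcal A')$ has a model in which all links hold everywhere.
\item Suppose $(\mathcal T',\mathcal A')$ has a model in which the global
  links hold everywhere, and the local links hold at all individuals reachable
  from a named one in at most $\kappa$ role steps. Then
  $(\mathcal T,\mathcal A)$ is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take a model and move all edges of the fresh role names
to an unused role name. Interpret each fresh name as the expression it
replaces, restricting feature roles to successors. Interpret $\ex{Def}_f$ as
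the domain of $f$, and extend $f$ arbitrarily. None of this changes $\ars$.

For the second claim, restrict each $f$ to $\ex{Def}_f$. By the global links,
a fresh name denotes a subset of the replaced expression at a positive
occurrence and a superset at a negative one (for roles, among the successors).
Hence $\mathcal T$ holds by monotonicity. By the local links, the fresh names
in $\mathcal A'$ agree with the replaced expressions wherever they are
evaluated, so $\mathcal A$ holds as well. \qed
\end{proof}

Role names that do not occur in the normal form matter only through $\ars$, so
we merge them into a single one. Let $\mathcal R$ be the resulting finite set
of role names. Let $\mathcal M$ contain all subconcepts of $\mathcal T'$ and
$\mathcal A'$, all concept names in links, and the nominals of all individual
names that occur. A \emph{type} is a subset of $\mathcal M$ that respects
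$\neg$, $\sqcap$ and the CIs of $\mathcal T'$. It is \emph{anonymous} if it
contains no nominal. A \emph{naming} is a list $t_1,\dots,t_m$ of
non-anonymous types such that every nominal belongs to exactly one $t_i$, and
$\{a\}\in t_i$ and $C(a)\in\mathcal A'$ imply $C\in t_i$. We fix a naming, and
from now on consider only its types and the anonymous ones.

An individual may need arbitrarily many successors, but it needs only
boundedly many different ones. Let $n_{\max}$ be the number of pairs $(s,R)$
of a type $s$ and a set $R\subseteq\mathcal R$, plus the total number of
quantified variables $y_i$ in all links.

\begin{definition}\label{def:star}
A \emph{star} for a type $t$ is a list $\sigma=(s_1,R_1),\dots,(s_n,R_n)$ of
$n\le n_{\max}$ types with non-empty sets $R_j\subseteq\mathcal R$, in which
each $t_i$ occurs at most once, and for which there are \emph{multiplicities}
$\mu_j\ge1$ such that
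\begin{itemize}
\item $\mu_j=1$ if $s_j$ is not anonymous, and
\item for all $\suc(\mathfrak c)\in\mathcal M$, we have
  $\suc(\mathfrak c)\in t$ iff $\mathfrak c$ is true in the universe that has,
  for each $j$, $\mu_j$ elements belonging to exactly the concepts in $s_j$
  and the roles in $R_j$.
\end{itemize}
\end{definition}
The existence of multiplicities is a Presburger sentence. Thus the finitely
many stars can be computed in elementary time.

Let $V$ be the set of tuples that give a value to each feature of the normal
form. For a set $\Lambda$ of links and a star $\sigma$ for $t$, we define a
formula $\Lambda_{t,\sigma}(x_0,\dots,x_n)$ with $x_j$ ranging over $V$. Take
each link of $\Lambda$ whose left-hand side holds in $t$. Expand its
quantifiers into a disjunction or conjunction over the entries $1,\dots,n$.
Evaluate the concept and role atoms according to $t$ and $\sigma$, and read
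the feature values of entry $j$ from $x_j$ and those of $y_0$ from $x_0$. Then
$\Lambda_{t,\sigma}$ is the conjunction of the results.

The values $z=(z_1,\dots,z_m)\in V^m$ of the named individuals are carried
along as parameters. Given a set $X_s\subseteq V\times V^m$ for each anonymous
type $s$, and given any type $t$, let $\Pre_\Lambda(X)_t$ be the set of all
$(x_0,z)$ for which there are a star $(s_1,R_1),\dots,(s_n,R_n)$ for $t$, say
$\sigma$, and $x_1,\dots,x_n\in V$ such that
\begin{itemize}
\item $\Lambda_{t,\sigma}(x_0,\dots,x_n)$ holds,
\item $(x_j,z)\in X_{s_j}$ whenever $s_j$ is anonymous, and
\item $x_j=z_i$ whenever $s_j=t_i$.
\end{itemize}
The operator $\Pre_\Lambda$ is monotone, and formulas for $\Pre_\Lambda(X)$
can be computed from formulas for $X$. Crucially, $\Pre_G$ maps positive sets
to positive sets. Algorithm~\ref{alg} computes its greatest fixpoint and then
takes care of the ABox in finitely many further steps. All sets are
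represented by formulas.

\begin{algorithm}[tb]
\caption{Value elimination for ontologies with positive TBoxes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{guess} a naming $t_1,\dots,t_m$
\State $X_s\gets V\times V^m$ for all anonymous types $s$
\While{$\Pre_G(X)_s\ne X_s$ for some anonymous type $s$}
  \State $X\gets\Pre_G(X)$
\EndWhile
\State $Y^0\gets X$, and $Y^{i+1}\gets\Pre_{G\cup L}(Y^i)$ for
  $i=0,\dots,\kappa$
\If{some $z$ satisfies the constraint assertions and
  $(z_i,z)\in Y^{\kappa+1}_{t_i}$ for all $i$}
  \State \Return \textsc{consistent}
\EndIf
\State \Return \textsc{inconsistent}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
If some run of Algorithm~\ref{alg} returns \textsc{consistent}, then
$(\mathcal T,\mathcal A)$ is consistent.
\end{lemma}
\begin{proof}
Fix a tuple $z$ that passes the final test. We build a forest whose nodes
carry a type $t$, values $x\in V$ and a budget $b$ such that
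$(x,z)\in Y^b_t$. The $i$th root carries $t_i$, $z_i$ and $\kappa+1$.

Consider a node with labels $t,x,b$. If $b\ge1$, then
$(x,z)\in\Pre_{G\cup L}(Y^{b-1})_t$. If $b=0$, then $t$ is anonymous and
$(x,z)\in Y^0_t=\Pre_G(Y^0)_t$. In both cases, choose a witnessing star,
values $x_j$ and multiplicities $\mu_j$. For each anonymous entry $(s_j,R_j)$,
create $\mu_j$ children with labels $s_j$, $x_j$ and $\max(b-1,0)$, and
connect the node to them by the roles in $R_j$. For each entry $(t_i,R_j)$,
connect the node to the $i$th root by the roles in $R_j$. Interpret concept
names and individual names according to the types, and features according to
the values. Every node has finitely many successors.

By induction on $C\in\mathcal M$, a node belongs to $C$ iff $C$ is in its
type. For a nominal, this holds because only one root contains it. For a
successor restriction, the successors of the node form exactly the universe
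described in Definition~\ref{def:star}. The other cases are immediate. Thus we
have a model of $(\mathcal T',\mathcal A')$.

A link cannot distinguish the $\mu_j$ children created for one entry, so
quantifying over successors is the same as quantifying over entries. Hence the
global links hold everywhere, and the local links hold at all nodes of depth
at most $\kappa$, since these have a positive budget. Every edge leads to a
child or to a root. Therefore, every node within $\kappa$ steps of a root has
depth at most $\kappa$, and Lemma~\ref{lem:nf} applies. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $(\mathcal T,\mathcal A)$ is consistent, then some run of
Algorithm~\ref{alg} returns \textsc{consistent}.
\end{lemma}
\begin{proof}
Take a model $\I$ as in the first part of Lemma~\ref{lem:nf}. Let $t(d)$ and
$x(d)$ be the type and the values of an individual $d$. Choose the naming
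realized in $\I$, and let $z$ list the values of the named individuals. For
anonymous $s$, put $Z_s:=\{(x(d),z)\mid t(d)=s\}$. We claim that
\begin{equation}\label{eq:post}
(x(d),z)\in\Pre_{G\cup L}(Z)_{t(d)}\quad\text{for all individuals $d$.}
\end{equation}
Group the successors of $d$ by their type and by the set of roles that lead to
them. Select one member of each group, and also witnesses for all existential
links that apply to $d$. This gives at most $n_{\max}$ distinct successors. If
every unselected successor is counted towards the multiplicity of a selected
member of its group, we see that the selection is a star for $t(d)$. The
existential links hold on the selection by construction. The universal links
hold on it because they hold on all successors. This proves~\eqref{eq:post}.

Since $\Pre_{G\cup L}(Z)\subseteq\Pre_G(Z)$, monotonicity shows that
$Z\subseteq X$ throughout the loop and that $Z\subseteq Y^i$ for all $i$.
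Applying~\eqref{eq:post} to the named individuals shows that $z$ passes the
final test. The run does reach this test: the sets $X_s$ are positive, they
decrease by monotonicity, there are finitely many of them, and $\D$ is
Noetherian. \qed
\end{proof}

The last argument shows that every run terminates. There are finitely many
namings, and all tests are first-order sentences over $\D^*$. We obtain the
following result.

\begin{theorem}\label{thm:main}
Let $\D$ be a Noetherian concrete domain, and let $\D^*$ be an expansion of
$\D$ with a decidable first-order theory. Then consistency is decidable for
ontologies consisting of a positive $\SCC(\D)$ TBox and an arbitrary
$\SCC(\D^*)$ ABox.
\end{theorem}

\section{Reasoning with Arithmetic}\label{sec:arith}

Let $\A$ be one of $\Lin_\Q$, $\Lin_\R$ and $\Pol$. For $\Lin_K$, we call a
set of $d$-tuples \emph{closed} if it is a finite union of affine subspaces.
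For $\Pol$, \emph{closed} means Zariski closed in the $d$th power of the
projective line. In either case, a closed set is the union of finitely many
irreducible \emph{components}, and a proper closed subset of an irreducible
set has smaller dimension. Let $\rho(X):=(c_d,\dots,c_0)$, where $c_j$ is the
number of components of $X$ of dimension $j$.

\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item Every positive set of $\A$ is closed. The number of its components is
  bounded by an elementary function of the size of a defining positive
  formula.
\item If $Y\subsetneq X$ are closed, then $\rho(Y)$ is lexicographically
  smaller than $\rho(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A positive formula is equivalent to a disjunction of at most exponentially
many existentially quantified systems of equations, each no larger than the
formula. Over $\Lin_K$, each disjunct defines an affine subspace or the empty
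set. Over $\Pol$, consider a system with $N$ variables and degree at most
$\delta\ge1$. In each of the $2^N$ affine charts, its solution set has at most
$\delta^N$ components, by the B\'ezout inequality~\cite{Heintz83}. Projecting
away projective coordinates maps closed sets to closed
sets~\cite[Theorem~II.4.9]{Hartshorne77}, and it maps irreducible sets to
irreducible sets. This proves the first claim.

For the second, let $j$ be the largest dimension of a component of $X$ that is
not contained in $Y$. A component $Y'$ of $Y$ of dimension at least $j$ lies
in some component $X'$ of $X$. If $X'\not\subseteq Y$, then
$\dim Y'<\dim X'\le j$, which is impossible. So $X'\subseteq Y$, and $Y'=X'$.
Thus all components of $Y$ of dimension at least $j$ are components of $X$,
and one of dimension $j$ is missing. \qed
\end{proof}

The point $\infty$ is essential here: over $\C$, the projection of $xy=1$ is
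not closed. We now add an $\omega$-admissible domain and determine the
complexity.

\begin{theorem}\label{thm:ack}
Let $\A\in\{\Lin_\Q,\Lin_\R,\Pol\}$, and let $\E$ be
\ExpTime-$\omega$-admissible. Consistency of ontologies over
$(\A\oplus\E,\A^*\oplus\E)$ is \Ack-complete. Hardness holds already for
positive $\ALC(\A)$ TBoxes with one concept assertion and the predicates
$x=0$, $y=x+1$ and $x=y$. If the numbers of individual names and of features
of sort $\A$ are bounded, the problem is primitive recursive.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We may assume that $\E$ is homogeneous
(cf.~\cite{BR22}). Indeed, by JEPD and JD, a solution of the complete system
that describes a structure is an embedding of that structure. By AP, the
finite substructures of $\E$ therefore form an amalgamation class. Let $\E'$
be its Fra\"iss\'e limit~\cite{Hodges93}. Every countable substructure of $\E$
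embeds into $\E'$, and the converse holds by compactness. The part of a model
that is reachable from the named individuals is a countable model. Hence the
same ontologies are consistent over $\E$ and $\E'$.

By homogeneity, the orbits of $\E$-tuples correspond to the satisfiable
complete systems, and can be listed in elementary time. By structural
induction, every formula over $\A^*\oplus\E$ is equivalent to a disjunction
$\bigvee_o(o(\bar e)\land\varphi_o(\bar x))$, where $o$ ranges over the orbits
and $\varphi_o$ is a formula over $\A^*$. A quantifier over $\E$ becomes a
disjunction or conjunction over the orbits that extend $o$. This translation
takes elementary time, and if the formula is positive, so are the $\varphi_o$.
In particular, the theory of $\A^*\oplus\E$ is decidable in elementary time.

For a positive set $X$ of $\A\oplus\E$, let $\rho(X)$ be the sum of the
vectors $\rho$ of the sets defined by the $\varphi_o$. By
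Lemma~\ref{lem:closed}, it decreases lexicographically when $X$ shrinks. So
$\A\oplus\E$ is Noetherian, and Theorem~\ref{thm:main} applies.

It remains to bound the loop in Algorithm~\ref{alg}. Let $d$ be the number of
coordinates of sort $\A$ in $V\times V^m$. Let $v_n\in\N^{d+1}$ be the sum of
$\rho(X_s)$ over all anonymous types $s$ after $n$ iterations. These vectors
decrease lexicographically, so $v_i\not\le v_j$ for $i<j$. There is a number
$b$, elementary in the size of the ontology, such that the formulas after $n$
iterations have total size at most $b^{n+1}$. By Lemma~\ref{lem:closed}, the
entries of $v_n$ are at most $e(b^{n+1})$ for a fixed monotone elementary
function $e$ with $e(x)\ge x$. This is at most $g^n(e(b))$ for
$g(x):=e(x^2)$. By F1, the number of iterations is Ackermannian, and primitive
recursive for bounded $d$. The total running time is elementary in this number
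and the input size.

\emph{Lower bound.} Write $\ex Z$ for $x=0$ and $\ex S$ for $y=x+1$. Consider
a reset machine with counters $1,\dots,d$, initial state $q_0$ and target
state $q_f$. We use features $x_1,\dots,x_d$, a concept name $A_q$ for each
state, and a role $r_\delta$ for each transition. For a transition $\delta$
from $q$ to $q'$ that acts on counter $i$, let
\[
C_\delta:=\exists r_\delta.A_{q'}\sqcap U_\delta\sqcap
 \mathop{\sqcap}_{j\ne i}\forall x_j,r_\delta\,x_j.{=}\,.
\]
Here $U_\delta$ is $\forall x_i,r_\delta\,x_i.\ex S$ for an increment,
$\forall r_\delta\,x_i,x_i.\ex S$ for a decrement, and
$\forall r_\delta\,x_i.\ex Z$ for a reset. The TBox contains
\begin{align*}
A_q&\sqsubseteq C_\delta
 &&\text{if $\delta$ is an increment or a reset leaving $q$,}\\
A_q&\sqsubseteq\exists x_i.\ex Z\sqcup C_\delta
 &&\text{if $\delta$ is a decrement of counter $i$ leaving $q$,}
\end{align*}
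as well as $A_{q_f}\sqsubseteq\bot$ and
$A_q\sqsubseteq\exists x_j,x_j.{=}$ for all $q$ and $j$. It is positive. We
assert that $a$ belongs to $A_{q_0}$ and to all $\exists x_j.\ex Z$.

By induction on runs, every model contains, for each reachable configuration
$(q,n_1,\dots,n_d)$, an element of $A_q$ with values $n_1,\dots,n_d$. For a
decrement, note that $\exists x_i.\ex Z$ is false if $n_i>0$. So there is no
model if $q_f$ is reachable. If $q_f$ is not reachable, then the reachable
configurations, connected by their transitions, form a model. Now apply F2.
\qed
\end{proof}

Positivity is a restriction on TBoxes, but it can be built into the domain.
This yields a concrete domain of the usual kind. Let $\D_3$ have universe
$\Q^3$. For $p=(x,u,v)$ and $p'=(x',u',v')$, define
\[
\ex Z(p)\iff x=0\land u=0,\qquad\ex S(p,p')\iff x'=x+1\land u'=v.
\]
The unary predicates of $\D_3$ are $\ex Z$ and its complement $\ex N$. The
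binary ones are $\ex S$, equality, and the complement $\ex O$ of their union.
Thus $\D_3$ is semilinear, has a finite signature, and satisfies JEPD and JD.
Its constraint satisfaction problem is in NP, and every TBox over it is
positive.

\begin{theorem}\label{thm:neg}
Consistency of unrestricted ontologies is \Ack-complete in both $\ALC(\D_3)$
and $\SCC(\D_3)$.
\end{theorem}
\begin{proof}
The lower bound of Theorem~\ref{thm:ack} carries over. In an arbitrary model,
the first coordinates track the counters. In the intended model, we represent
$n$ by $(n,0,0)$.

For the upper bound, pass to the normal form. By JEPD, we may assume that
atoms over $\D_3$ occur unnegated in all links and constraint assertions. Let
$\E$ be the \ExpTime-$\omega$-admissible domain $(\Q,=,\ne,{=_0},{\ne_0})$.
Replace each feature by a feature $x$ of sort $\Lin_\Q$ and two features $u,v$
of sort $\E$. Replace $\ex Z$, $\ex S$ and equality by their definitions, and
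replace
\[
\ex N\ \text{ by }\ u\ne0,\qquad
\ex O\ \text{ by }\ u'\ne v\land(u\ne u'\lor v\ne v').
\]
All resulting links are positive over $\Lin_\Q\oplus\E$. Each replacement
implies the original atom, so a model of the new normal form is a model of the
old one.

Conversely, fix an injection $\langle\cdot,\cdot\rangle\colon\Q^2\to\Q$ with
$\langle0,0\rangle=0$. In a model of the old normal form, change each value
$(x,u,v)$ to $(x,\langle x,u\rangle,\langle x+1,v\rangle)$. In terms of the
new coordinates, the old values satisfy $\ex Z$ iff $u=0$, satisfy $\ex S$ iff
$u'=v$, and are equal iff $u=u'$ and $v=v'$. Hence every true atom has a true
replacement. We can therefore run Algorithm~\ref{alg} on the new normal form,
with the bound established for Theorem~\ref{thm:ack}. \qed
\end{proof}

By the hierarchy theorem, $\ALC(\D_3)$ has no primitive recursive reduction to
reasoning over an \ExpTime-$\omega$-admissible domain.

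\section{Undecidable Extensions}\label{sec:undec}

We now examine the limits of our results. The lower bound above uses a test
for zero. Adding a test for non-zero gives undecidability by the standard
argument~\cite{Lutz04,BR22}.

\begin{lemma}\label{lem:counter}
Let $\D$ have an equality predicate, pairwise distinct values
$v_0,v_1,\dots$, and positive formulas $\ex Z(x)$, $\ex N(x)$ and
$\ex S(x,y)$ such that, for all $n\in\N$:
\begin{itemize}
\item $\ex Z$ defines $\{v_0\}$, and $\ex N(v_n)$ holds iff $n\ge1$;
\item $\ex S(v_n,y)$ holds iff $y=v_{n+1}$, and $\ex S(x,v_{n+1})$ holds iff
  $x=v_n$.
\end{itemize}
Then consistency of positive $\ALC(\D)$ TBoxes with a concept assertion is
undecidable.
\end{lemma}
\begin{proof}
Take a deterministic two-counter machine, and represent $n$ by $v_n$. A step
from state $q$ to state $q'$ is described by a positive formula in
$x_1,x_2,x_1',x_2'$. We turn it into a concept $C_{q,q'}$ by using fresh
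features for the quantified variables and existential CD-restrictions for the
atoms. Let $A_q$ imply the disjunction of all
$C_{q,q'}\sqcap\exists r.A_{q'}$, which is empty for the halting state. Let it
also imply $\exists x_i,x_i.{=}$ and $\forall x_i',r\,x_i.{=}$ for $i=1,2$.
Assert the initial configuration. Every model contains an $r$-path that
follows the run forever, and an infinite run is a model. So the ontology is
consistent iff the machine does not halt. \qed
\end{proof}

\paragraph{Additional predicates.}
A relation on $K$ is \emph{semilinear} if it is first-order definable in
$(K,+,<,1)$. A relation on $\C\cup\{\infty\}$ is \emph{constructible} if it is
first-order definable in $\Pol$. No parameters are allowed.

\begin{theorem}\label{thm:max}
Let $\A=\Lin_K$ and $P$ be semilinear, or let $\A=\Pol$ and $P$ be
constructible. Consistency with positive TBoxes over the expansion of $\A$ by
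$P$ is \Ack-complete if $P$ is a positive set of $\A$. Otherwise it is
undecidable, already for $\ALC$.
\end{theorem}
\begin{proof}
If $P$ is positive, we substitute its definition in the links and argue as for
Theorem~\ref{thm:ack}. Suppose that it is not.

Let $\A=\Lin_K$. By quantifier elimination, $P$ is a finite union of
relatively open convex rational polyhedra. Their affine hulls are positive
sets, so one of the hulls is not contained in $P$. Take a rational line
through a point of that polyhedron and a point of its hull outside $P$. The
trace of $P$ on this line is a semilinear set $T\subsetneq K$ that contains an
interval and is positive in the expansion. Consider a finite endpoint of a
maximal non-degenerate interval in $T$. After an affine change of coordinates,
$(0,1)\subseteq T$, and either $0\notin T$, or $0\in T$ and $-\frac12\notin T$.
Apply Lemma~\ref{lem:counter} with $v_n:=2^{-n}$, taking $x=1$ for $\ex Z$ and
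$x=2y$ for $\ex S$. For $\ex N$, take $1-x\in T$ in the first case and
$\frac12-x\in T$ in the second.

Let $\A=\Pol$. Closed sets defined over $\Q$ are positive, since they are
given by multihomogeneous integer equations and $x=\infty$ is defined by
$x=x+1$. So $P$ is not closed. There is then an algebraic point $p\notin P$ on
a component $Y$ of the closure of $P$, and $P$ contains a non-empty open
subset of $Y$. Any two points of an irreducible variety lie on an irreducible
curve~\cite[\S6]{Mumford70}. Hence there is a closed irreducible curve
$C\ni p$, defined over the algebraic numbers, such that $C\setminus P$ is
finite. The curve $C\setminus\{p\}$ is
affine~\cite[Exercise~IV.1.4]{Hartshorne77}, so it has a non-constant regular
function $g$, again defined over the algebraic numbers.

Let $\Gamma$ be the union of the Galois conjugates of the closure of the graph
of $g$. It is closed and defined over $\Q$. Thus
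\[
T:=\{w\mid\exists x.\,P(x)\land\Gamma(x,w)\}
\]
is positive in the expansion. It is cofinite because it contains
$g(C\cap P)$. It omits $\infty$, because $\Gamma(x,\infty)$ implies that $x$
is a conjugate of $p$ and hence not in $P$. Choose an integer $c$ such that
$c+1/n\in T$ for all $n\ge1$. Apply Lemma~\ref{lem:counter} with $v_n:=n$,
taking $\exists w\in T.\,(w-c)\,x=1$ for $\ex N$. \qed
\end{proof}

\paragraph{Integers, products and cardinalities.}
Three other natural changes make positive TBoxes undecidable as well. For
linear equations over $\mathbb Z$, use Lemma~\ref{lem:counter} with
$v_n:=2^n$ and $\ex N(x):=\exists w.\,x=2w$. For polynomial equations over
$\Q$, $\R$ or $\C$ without $\infty$, use $v_n:=n$ and
$\ex N(x):=\exists w.\,xw=1$. Finally, suppose that $\Lin_K$ is combined with
the mixed numerical constraints of~\cite{BBDK25}, even if these occur only
positively. Then the same reduction works with $v_n:=n$ and the test
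$\suc(x=1+|s|)$ for a fresh role $s$.

\paragraph{Inverse roles.}
The DL $\ISCC(\D)$ also allows inverse roles $r^-$ in successor restrictions.
The finite set $\ars^\I(d)$ then includes the predecessors of $d$. Its
decidability was left open in~\cite{BBDK25}. We show that it is undecidable
even without arithmetic. The proof uses a nominal that is connected to all
individuals, as in~\cite{Tobies00}, to make models finite.

\begin{theorem}\label{thm:inv}
Let $\D$ have an equality predicate and a predicate $\prec$ that is a strict
partial order with arbitrarily long finite chains. Then consistency of
$\ISCC(\D)$ TBoxes is undecidable. In particular, this holds for
$(\Q,<,=,>)$, Allen's interval algebra and RCC8.
\end{theorem}
\begin{proof}
By the usual encoding of Turing machines~\cite{vEB97}, it is undecidable
whether a finite set of Wang tiles can tile some finite rectangle so that its
boundary is white. By stacking two copies, we may ask for at least two rows.
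We use roles $u,h,v$ and features $\ex{id},\ex{nx},\ex{up}$. We require $h$
and $v$ to be functional and the features to be total, and we add
\[
\top\sqsubseteq\exists u^-.\{o\}\sqcap\forall\ex{id},h\,\ex{id}.{\prec}
 \sqcap\forall\ex{id},v\,\ex{id}.{\prec},\qquad
\{o\}\equiv\neg\exists h^-.\top.
\]
Every model is finite because $o$ has finitely many successors, and $h$ is
acyclic because of $\prec$. So the individuals form a single $h$-path
$e_0,\dots,e_N$ that starts at $o$, and their $\ex{id}$-values are distinct.
Next, we add
\begin{gather*}
\top\sqsubseteq\forall\ex{nx},h\,\ex{id}.{=}\sqcap
 \forall\ex{up},v\,\ex{id}.{=}\sqcap\forall h\,\ex{up},v\,\ex{nx}.{=},\\
\{o\}\sqsubseteq\exists v.\top,\qquad
\exists h.\exists v.\top\equiv\exists v.\exists h.\top.
\end{gather*}
Let $e_w$ be the $v$-successor of $e_0$, so $w\ge1$. Suppose that the
$v$-successor of $e_i$ is $e_{i+w}$ and that $i+w<N$. Then $e_{i+1}$ has a
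$v$-successor, and its $\ex{id}$ is
$\ex{up}(e_{i+1})=\ex{nx}(e_{i+w})=\ex{id}(e_{i+w+1})$. If instead $i+w=N$, or
if $e_i$ has no $v$-successor, then $e_{i+1}$ has none. Thus $v$ is exactly
the shift by $w$. The CIs
\begin{gather*}
\ex{Left}\sqcap\neg\exists v^-.\top\equiv\{o\},\qquad
\ex{Left}\sqsubseteq\forall v.\ex{Left},\qquad
\neg\ex{Left}\sqsubseteq\forall v.\neg\ex{Left},\\
\exists v.\top\sqcap\exists h.\neg\exists v.\top\sqsubseteq\forall h.\ex{Left}
\end{gather*}
force $\ex{Left}$ to contain exactly the $e_i$ with $w\mid i$, and force
$w\mid N+1$. Hence the model is a rectangle of width $w$ with at least two
rows. Its four sides are $\ex{Left}$, $\forall h.\ex{Left}$,
$\neg\exists v^-.\top$ and $\neg\exists v.\top$. Further CIs assign one tile
to each individual. They enforce the colors on the four sides, along $v$, and
along $h$ except from the right side. Every model then yields a tiling.

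Conversely, enumerate a tiled rectangle of width $w$ row by row, and let $u$
lead from $e_0$ to every cell. Take a chain $c_0\prec\dots\prec c_{N+w}$, and
give $e_i$ the values $\ex{id}=c_i$, $\ex{nx}=c_{i+1}$ and
$\ex{up}=c_{i+w}$. This is a model.

For the three named domains, let $\prec$ be $<$, \emph{before} and
\emph{non-tangential proper part}, respectively. By JEPD, universal
CD-restrictions are expressible there in the syntax of~\cite{BBDK25}. \qed
\end{proof}

\section{Conclusion}

We have shown that linear equations over $\Q$ and $\R$, and polynomial
equations over $\C\cup\{\infty\}$, can be used along roles in general TBoxes,
provided that they occur positively. They can be combined with nominals,
Presburger constraints, $\omega$-admissible predicates on other features, and
unrestricted assertions. Among the semilinear and constructible expansions of
these domains, the positive sets mark the exact border of decidability. The
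price is \Ack-completeness, where $\omega$-admissible domains alone need only
exponential time~\cite{BBDK25}.

It would be useful to find fragments of elementary complexity, for instance by
limiting disjunction. We also do not know which non-linear semialgebraic
predicates can be added to $\Lin_\R$. Finally, Theorem~\ref{thm:inv} relies on
an order, and it leaves open whether $\ISCC(\D)$ is decidable when values can
only be compared for equality.

\end{document}
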